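\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\schemerule}{\par\noindent\rule{\columnwidth}{0.5pt}\par}

\title{Approaching the Capacity of $1$-Private Byzantine-Resistant PIR with Sublinear Upload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the upload cost of Private Information Retrieval (PIR) from a fixed number $k$ of replicated servers, of which $t$ may collude and $b$ may lie. When $k>2b+t$, the best download rate tends to $C=1-(2b+t)/k$ as the number $m$ of files grows. Known schemes that approach $C$ upload $\Omega(m)$ bits. For $t=1$ and every $\gamma>0$, we construct a perfectly private, zero-error scheme with upload $m^\gamma$, rate $C-m^{-\Omega(1)}$ and file size polynomial in $m$. We obtain the same for $t=2$ when $k\le2^{15}$. For $t=1$, other parameters make both the upload and the file size $m^{1-\Omega(1)}$, and $C$ is then approached even if the upload is counted. Conversely, for every $t$ and every file size, a scheme of rate at least $C-\varepsilon$ must upload $\Omega(\min\{m,1/\varepsilon\})-O(1)$ bits.
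\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR), introduced by Chor et al.~\cite{chor}, lets a user obtain one of $m$ files replicated on $k$ servers while no coalition of $t$ servers learns which one. The problem has been studied under two cost measures. In computer science, a file is one bit and all communication is counted. Matching vector codes make this cost subpolynomial in $m$ with three servers~\cite{efremenko} and with two~\cite{dvirgopi}, and a recent preprint lowers it to $2^{O((\log\log m)^2)}$~\cite{psm}. In information theory, files are long, the upload is ignored, and one maximizes the download rate, that is, the file size divided by the download~\cite{sunjafar}.

If up to $b$ servers may answer incorrectly and $k>2b+t$, Banawan and Ulukus~\cite{banawan} determined the best rate $C_m$ for every $m$. It decreases to the asymptotic capacity
\begin{equation}\label{eq:cap}
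C=1-\frac{2b+t}{k}.
\end{equation}
Their files have size exponential in $m$. Kruglik, Dau, Kiah and Wang~\cite{kruglik} reach the rate $C$ with files of only $(k-2b-t)\log q$ bits, where $q\ge k$ is a prime power. Each of their queries, however, is as long as the whole database. They make it negligible by repeating the scheme, which requires files much longer than $m$ bits. The file size at which \eqref{eq:cap} describes the actual communication is therefore governed by the upload. This leads to our question: can the capacity be approached with $o(m)$ upload?

The known results suggest that it cannot. For $t=1$ and $b=0$, linear upload is necessary for natural classes of schemes that attain $C_m$ exactly~\cite{tian,ldc}. Two servers with $a$-bit answers need queries of length $m/2^{O(a)}$~\cite{kdw}. The closest positive result is due to Fosli, Ishai, Kolobov and Wootters~\cite{fosli}, for $b=0$. They obtain upload $O(m^{1/d})$ at rate $1-dt/k$, and subpolynomial upload at a rate that tends to $1$ as $k$ grows. For fixed $k$, their rates at sublinear upload are bounded away from $C$. To our knowledge, no two-server scheme with upload $o(m)$ was known to have even a constant rate.

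In this paper we answer the question positively for $t=1$ and all $k>2b+1$, and for $t=2$ and $2b+2<k\le2^{15}$. For every $\gamma>0$, upload $m^\gamma$ and files of polynomial size suffice for rate $C-m^{-\Omega(1)}$ (Theorems~\ref{thm:one} and~\ref{thm:two}). For $t=1$, files of $m^{1-\Omega(1)}$ bits can be retrieved with \emph{total} communication $1/C+o(1)$ times their size (Corollary~\ref{cor:total}). Some gap to $C$ is unavoidable. For every $t$, rate $C-\varepsilon$ requires upload $\Omega(\min\{m,1/\varepsilon\})-O(1)$, even for nonlinear schemes with arbitrarily long files (Theorem~\ref{thm:lower}).

The key ingredient is a binary matrix of small rank that imitates the identity matrix, and whose errors fall into a small subspace over a field of odd characteristic. Playing two characteristics against each other is the idea behind the set systems of~\cite{fw,grolmusz}, the index codes of~\cite{lubetzky} and the schemes of~\cite{efremenko,dvirgopi,biko}. We first make a constant fraction of the answer useful by multiplying by all low-degree polynomials, as in interference alignment~\cite{cadambe}. We then raise this fraction to $1-o(1)$ by truncating a Kronecker power, a device known from matrix rigidity~\cite{alman}.

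\section{Preliminaries}
\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$, and $\mathbf 1[\cdot]$ for an indicator. Logarithms are binary, $H$ is entropy and $H_2$ is the binary entropy function. The sum of the entries of an integer vector $s$ is $|s|$. The ring of rationals with denominator prime to $p$ is $\ZZ_{(p)}$. The polynomial $\binom zj$ maps each of $\ZZ$ and $\ZZ_{(p)}$ into itself. We use Hoeffding's bound
\[
\Pr[\Bin(r,\varepsilon)>(\varepsilon+\delta)r]\le e^{-2\delta^2r}.
\]
By M\"obius inversion, a rational polynomial of degree $d$ that is integer-valued on $\{0,1\}^n$ agrees there with a multilinear integer polynomial of degree at most $d$. In asymptotic statements, $k$, $t$ and $b$ are fixed. We put $\Delta=k-2b-t\ge1$, so that $C=\Delta/k$.

\subsection{$k$-Server PIR Schemes}
The files $f^{(1)},\ldots,f^{(m)}$ are independent and uniform on a finite set with at least two elements. To retrieve $f^{(\iota)}$, the user draws queries $(\bq_1,\ldots,\bq_k)$ from a distribution $P_\iota$, independently of the files. The correct answer $\ba_j$ is a function of $\bq_j$ and the database.

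\begin{definition}[$t$-private $b$-byzantine resistant PIR]
Such a scheme has the following two properties.
\begin{enumerate}
\item (\textit{Privacy}) For every set $T$ of $t$ servers, the distribution of $\bq_T=(\bq_j)_{j\in T}$ does not depend on $\iota$.
\item (\textit{Correctness}) The user always recovers $f^{(\iota)}$ when at most $b$ answers are replaced arbitrarily.
\end{enumerate}
\end{definition}

The size of a file, query or answer is the logarithm of its number of possible values. The \emph{upload} is the total size of the queries, and the \emph{download} is the total size of the answers.

\subsection{Selectors}
In the simplest two-server scheme~\cite{chor}, the two queries differ by row $\iota$ of the identity matrix. They are long because this matrix has rank $m$. We replace it by a matrix of small rank, with one column for each sub-packet of each file. Sub-packet $s$ of file $i$ will be transmitted along a vector $x_{i,s}$. A wrong entry does no harm if the user discards that direction.

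\begin{definition}[selector]
An $(m,h,\varepsilon,L)$-selector over a field $\FF$ consists of
\begin{itemize}
\item an $\FF$-vector space $V$ of dimension $L$;
\item for each $i\in[m]$, a basis $x_{i,1},\ldots,x_{i,L}$ of $V$ and a subspace $I_i\subseteq V$ with $\dim I_i\le\varepsilon L$;
\item a matrix $A$ over $\FF_2$ of rank at most $h$, with rows $\iota\in[m]$ and columns $(i,s)\in[m]\times[L]$,
\end{itemize}
such that
\begin{equation}\label{eq:sel}
A[\iota,(i,s)]\ne\mathbf 1[\iota=i]\quad\Longrightarrow\quad x_{i,s}\in I_\iota .
\end{equation}
We call $h$ the rank, $\varepsilon$ the defect and $L$ the dimension.
\end{definition}

The identity matrix gives the \emph{trivial} $(m,m,0,1)$-selector. Any selector can be restricted to fewer indices.

\section{Selectors of Small Rank}
Throughout this section, $\FF$ is any field of odd characteristic $p$. The parameters will not depend on $\FF$. We begin with selectors whose rank is small but whose defect is close to $1$.

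\begin{lemma}\label{lem:weak}
Let $n,D,d$ be positive integers, and let $N$ be a power of two with $n+D<(d+1)N$. There is a $(2^n,h,\varepsilon,L)$-selector with
\[
h=\sum_{j<N}\binom nj,\qquad L=\binom{n+D+d+1}{n+1}
\]
and $1-\varepsilon=\binom{n+D}{n}/L$.
\end{lemma}
\begin{proof}
The indices are the points of $\{0,1\}^n$. Identify an affine function $\phi(y)=\omega_0+\sum_{j=1}^n\omega_jy_j$ having integer coefficients with the vector $\omega\in\ZZ^{n+1}$. Define
\[
x(\phi)=\Bigl(\,\prod_{j=0}^n\binom{\omega_j}{e_j}\bmod p\Bigr)_{e\in\ZZ_{\ge0}^{n+1},\ |e|\le D+d}\in V=\FF^L .
\]
Let $P\in\mathbb Q[\omega]$ have degree at most $D+d$ and map $\ZZ^{n+1}$ into $\ZZ_{(p)}$. By Newton's interpolation formula, $P$ is a $\ZZ_{(p)}$-linear combination of these products of binomials. Hence $P(\phi)\bmod p$ is a linear functional of $x(\phi)$.

Let $\Sigma=\{s\in\ZZ_{\ge0}^n:|s|\le D\}$, a set of size $\binom{n+D}n$. For an index $i$ and $s\in\Sigma$, consider the weighted Hamming distance
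\[
\phi_{i,s}(y)=\sum_{j=1}^n(1+s_j)\bigl(i_j+(1-2i_j)y_j\bigr).
\]
It vanishes at $y=i$ and lies between $1$ and $n+D$ at every other index.

For an index $\iota$, define $\sigma=\sigma(\phi)\in\ZZ^n$ by $\sigma_j=(1-2\iota_j)\omega_j-1$. Then $\sigma(\phi_{\iota,s})=s$. For $s\in\Sigma$, put
\[
P_{\iota,s}(\phi)=\binom{d-\phi(\iota)/N}{d}\binom{D-|\sigma|}{D-|s|}\prod_{j=1}^n\binom{\sigma_j}{s_j}.
\]
This polynomial in $\omega$ has degree at most $D+d$. Its values lie in $\ZZ_{(p)}$, because $p$ does not divide $N$. It has two further properties.
\begin{enumerate}
\item If $\phi(\iota)\in\{N,2N,\ldots,dN\}$, then $P_{\iota,s}(\phi)=0$, since the first factor vanishes.
\item For $s'\in\Sigma$, we have $P_{\iota,s}(\phi_{\iota,s'})=\mathbf 1[s=s']$. Indeed, the first factor is $1$, the second vanishes unless $|s'|\le|s|$, and the product vanishes unless $s'_j\ge s_j$ for all $j$.
\end{enumerate}

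Let $I_\iota$ be the common kernel of the functionals given by $P_{\iota,s}$, $s\in\Sigma$. By the second property, the vectors $x(\phi_{\iota,s})$ form a basis of a complement of $I_\iota$. This gives the stated defect.

The basis attached to $i$ consists of the vectors $x(\phi_{i,s})$ and any basis of $I_i$. The latter vectors receive zero columns in $A$, which is consistent with \eqref{eq:sel}. The column of $x(\phi_{i,s})$ is
\[
A[\iota,(i,s)]=\mathbf 1[N\text{ divides }\phi_{i,s}(\iota)].
\]
It equals $1$ at $\iota=i$. If it equals $1$ at $\iota\ne i$, then $\phi_{i,s}(\iota)\in\{N,\ldots,dN\}$, and the first property gives $x(\phi_{i,s})\in I_\iota$. Thus \eqref{eq:sel} holds.

By Lucas' theorem, this column equals $\binom{\phi_{i,s}(\iota)+N-1}{N-1}\bmod2$. It is therefore a multilinear polynomial in $\iota$ of degree less than $N$ over $\FF_2$. Such polynomials form a space of dimension $h$.
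\end{proof}

The next lemma combines two selectors. We will take the first to have small rank and the second to have small defect.

\begin{lemma}\label{lem:amp}
Suppose that an $(m,h,\varepsilon,L)$-selector and an $(m,h',\varepsilon',L')$-selector exist, with $\varepsilon\le1$. For all integers $r\ge1$ and $0\le w\le r$, there is a selector with $m^r$ indices, dimension $(LL')^r$, rank
\[
2^r\,h^{r-w}(h+h')^w
\]
and defect $\Pr[\Bin(r,\varepsilon)>w]+r\varepsilon'$.
\end{lemma}
\begin{proof}
Primes refer to the second selector. Use the index set $[m]^r$ and the space $V^{\otimes r}\otimes(V')^{\otimes r}$. The basis attached to $i=(i_1,\ldots,i_r)$ consists of the vectors
\begin{equation}\label{eq:basis}
\bigotimes_{j=1}^rx_{i_j,s_j}\otimes\bigotimes_{j=1}^rx'_{i_j,s'_j}.
\end{equation}
For a row $\iota$ and a column $(i,s,s')$, write $a_j=A[\iota_j,(i_j,s_j)]$ and $a'_j=A'[\iota_j,(i_j,s'_j)]$. Define the new entry by
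\begin{equation}\label{eq:trunc}
\sum_{T\subseteq[r],\ |T|\le w}\ \prod_{j\in T}(a'_j-a_j)\prod_{j\notin T}a_j .
\end{equation}
The term $T$ is a Kronecker product of $|T|$ matrices of rank at most $h+h'$ and $r-|T|$ matrices of rank at most $h$. The rank bound follows.

Let $J_\iota\subseteq V^{\otimes r}$ be spanned by the pure tensors whose $j$th factor lies in $I_{\iota_j}$ for more than $w$ values of $j$. In the $j$th factor, choose a basis extending a basis of $I_{\iota_j}$. Counting product basis vectors gives
\[
\dim J_\iota\le\Pr[\Bin(r,\varepsilon)>w]\,L^r .
\]
Let $J'_\iota\subseteq(V')^{\otimes r}$ be spanned by the pure tensors whose $j$th factor lies in $I'_{\iota_j}$ for some $j$. Its dimension is at most $r\varepsilon'(L')^r$. Attach to $\iota$ the subspace $J_\iota\otimes(V')^{\otimes r}+V^{\otimes r}\otimes J'_\iota$. This gives the stated defect.

Suppose that the vector \eqref{eq:basis} lies outside this subspace. By \eqref{eq:sel}, we have $a'_j=\mathbf 1[\iota_j=i_j]$ for all $j$, and $a_j\ne a'_j$ for at most $w$ values of $j$. All terms with $|T|>w$ then vanish, so the restriction on $|T|$ in \eqref{eq:trunc} can be dropped. The unrestricted sum is $\prod_ja'_j=\mathbf 1[\iota=i]$, as required.
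\end{proof}

\begin{theorem}\label{thm:sel}
For every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $m$, there are selectors with $m$ indices, defect $m^{-c}$, and each of the following:
\begin{enumerate}
\item[(i)] rank at most $m^\gamma$ and dimension at most $m^{1/c}$;
\item[(ii)] rank at most $m^{1-c}$ and dimension at most $m^\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Call $\beta$ \emph{attainable} if, for every fixed $\varepsilon>0$ and all $n$, there is a selector with $2^n$ indices, defect $\varepsilon$ and rank $O(2^{\beta n})$. The implied constant may depend on $\beta$ and $\varepsilon$. The trivial selector shows that $1$ is attainable. We first prove that every $\beta>0$ is attainable.

Fix an integer $\kappa\ge2$, and put $\beta_0=H_2(1/\kappa)$ and $\rho=2^{-4\kappa-1}$. For $n\ge\kappa$, apply Lemma~\ref{lem:weak} with $D=n$, $d=4\kappa$ and $n/(2\kappa)<N\le n/\kappa$. The rank is at most $2^{\beta_0n}$. Pascal's rule gives
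\[
\binom{2n+d+1}{n+1}\le2^{d+1}\binom{2n}{n},
\]
so the defect is at most $1-\rho$. It is essential that $\rho$ does not depend on $n$.

Let $\beta\ge\beta_0$ be attainable, and let $\varepsilon>0$. Choose $r$ such that $w=(1-\rho/2)r$ is an integer and $e^{-\rho^2r/2}\le\varepsilon/2$. Apply Lemma~\ref{lem:amp} to the selector just described and to one of defect $\varepsilon/(2r)$ and rank $O(2^{\beta n})$. The result has $2^{nr}$ indices and, by Hoeffding's bound, defect $\varepsilon$. Its rank is $O(2^{\beta_1nr})$, where
\[
\beta_1-\beta_0=(1-\rho/2)(\beta-\beta_0).
\]
Rounding the logarithm of the number of indices up to a multiple of $r$ changes only the implied constant. Hence $\beta_1$ is attainable. By iteration, every $\beta>\beta_0$ is attainable. Since $\beta_0\to0$ as $\kappa\to\infty$, so is every $\beta>0$.

We can therefore fix an $(m_0,m_0^{\gamma/4},\gamma/8,L_0)$-selector with $m_0^{\gamma/4}\ge4$. Apply Lemma~\ref{lem:amp} to it and to the trivial selector, with $w=\lfloor\gamma r/4\rfloor$. The result has $m_0^r$ indices, dimension $L_0^r$, defect $e^{-\gamma^2r/32}$, and rank at most
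\[
2^rm_0^{\gamma r/4}(2m_0)^{\gamma r/4}\le m_0^{3\gamma r/4}.
\]
Taking $r=\lceil\log m/\log m_0\rceil$ proves (i).

(ii) Fix a power of two $\kappa\ge8$ with
\[
(1+1/\kappa)H_2\bigl(1/(\kappa+1)\bigr)<\gamma/2 ,
\]
and put $\rho=\frac12(\kappa+1)^{-4}$. For a large power of two $n$, apply Lemma~\ref{lem:weak} with $D=n/\kappa$, $d=4$ and $N=n/4$. The rank is at most $2^{H_2(1/4)n}\le2^{0.9n}$. The dimension $L$ is at most $2^{\gamma n/2}$, by the choice of $\kappa$. Moreover,
\[
L\Big/\binom{n+D}n\longrightarrow(1+1/\kappa)(\kappa+1)^4<1/\rho ,
\]
so the defect is at most $1-\rho$.

Fix such an $n\ge80/\rho$. Apply Lemma~\ref{lem:amp} to this selector and to the trivial one, with $w=\lfloor(1-\rho/2)r\rfloor$. The result has $2^{nr}$ indices, dimension at most $2^{\gamma nr/2}$, defect $e^{-\rho^2r/2}$, and rank at most
\[
4^r2^{nr-0.1n(r-w)}\le2^{(1-\rho/40)nr}.
\]
Taking $r=\lceil(\log m)/n\rceil$ proves (ii).
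\end{proof}

\section{Byzantine-Resistant PIR Schemes}
Both schemes use a public $(m,h,\varepsilon,L)$-selector with $\varepsilon<1$. Factor its matrix over $\FF_2$ as
\[
A[\iota,(i,s)]=\langle u_\iota,v_{i,s}\rangle,\qquad u_\iota,v_{i,s}\in\{0,1\}^h .
\]
Put $\ell=\lceil(1-\varepsilon)L\rceil$. Order each basis so that $x_{i,1},\ldots,x_{i,\ell}$ are independent modulo $I_i$. For $s\in[\ell]$, choose a linear functional $\pi_{\iota,s}$ on $V$ that vanishes on $I_\iota$ and satisfies $\pi_{\iota,s}(x_{\iota,s'})=\mathbf 1[s=s']$ for $s'\in[\ell]$. By \eqref{eq:sel}, for all $s,s'\in[\ell]$ and $i\ne\iota$,
\begin{gather}
\langle u_\iota,v_{\iota,s}\rangle=1,\label{eq:own}\\
\langle u_\iota,v_{i,s'}\rangle=0\quad\text{or}\quad\pi_{\iota,s}(x_{i,s'})=0.\label{eq:other}
\end{gather}

A file consists of symbols $f^{(i)}_{s,l}\in\FF$, with $s\in[\ell]$ and $l\in[\Delta]$. Each answer is one vector of $V$. Hence the rate is
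\begin{equation}\label{eq:rate}
\frac{\Delta\ell}{kL}\ge(1-\varepsilon)C .
\end{equation}

\begin{remark}
Odd characteristic is necessary. In characteristic two, \eqref{eq:own} and \eqref{eq:other} express the identity matrix of order $m\ell$ as an entrywise product of matrices of ranks at most $h$ and $L$. This forces $h\ge(1-\varepsilon)m$.
\end{remark}

\subsection{Non-Colluding Servers}
As in~\cite{tian}, all servers will read the same symbol of an unwanted sub-packet, and different symbols of a wanted one.

\schemerule
\noindent\textit{Scheme $\Pi_1$:} $1$-private $b$-byzantine resistant PIR
\schemerule
Let $G$ be the field of order $2^{\lceil\log k\rceil}$, and let $\beta_1,\ldots,\beta_k\in G$ be distinct. Let $\FF$ be a fixed finite field of odd characteristic with an injective map $z\colon G\to\FF$. Put $F_{i,s}(\xi)=\sum_{l=1}^{\Delta}f^{(i)}_{s,l}\xi^l$.
\begin{itemize}
\item \textit{Query generation algorithm:} The user draws $\mathbf r\in G^h$ uniformly and sends $\bq_j=\mathbf r+\beta_ju_\iota$ to server $j$.
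\item \textit{Answer generation algorithm:} Server $j$ computes inner products in $G$ and returns
\[
\ba_j=\sum_{i\in[m]}\sum_{s\in[\ell]}F_{i,s}\bigl(z(\langle\bq_j,v_{i,s}\rangle)\bigr)\,x_{i,s}.
\]
\item \textit{File retrieval algorithm:} For each $s\in[\ell]$, the user decodes $(\pi_{\iota,s}(\ba_j))_{j\in[k]}$ in the Reed--Solomon code of dimension $k-2b$ with evaluation points $\xi_j=z(\langle\bq_j,v_{\iota,s}\rangle)$. The output is the list of nonconstant coefficients of the decoded polynomial.
\end{itemize}
\schemerule

\begin{theorem}\label{thm:one}
For every $\gamma\in(0,1)$ there is $c>0$ with the following property. For fixed $k>2b+1$ and all large $m$, Scheme $\Pi_1$ gives $1$-private $b$-byzantine resistant PIR with rate at least $C-m^{-c}$ and each of the following:
\begin{enumerate}
\item[(i)] upload at most $m^\gamma$ and file size at most $m^{1/c}$;
\item[(ii)] upload at most $m^{1-c}$ and file size at most $m^\gamma$.
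\end{enumerate}
\end{theorem}
\begin{proof}
Each query is uniform on $G^h$, which proves privacy.

For correctness, fix $s$ and apply $\pi_{\iota,s}$ to the correct answers. By \eqref{eq:other}, a term $(i,s')$ with $i\ne\iota$ either vanishes or has $\langle\bq_j,v_{i,s'}\rangle=\langle\mathbf r,v_{i,s'}\rangle$. In both cases it does not depend on $j$. Of the terms with $i=\iota$, only $s'=s$ remains. Thus
\[
\pi_{\iota,s}(\ba_j)=y+F_{\iota,s}(\xi_j)
\]
for some $y\in\FF$ that does not depend on $j$.

By \eqref{eq:own}, $\xi_j=z(\langle\mathbf r,v_{\iota,s}\rangle+\beta_j)$, so the $k$ evaluation points are distinct. The polynomial $y+F_{\iota,s}$ has degree at most $\Delta=k-2b-1$. The code has distance $2b+1$, and an incorrect answer changes only its own coordinate. Hence decoding succeeds.

The upload is $kh\lceil\log k\rceil$ and the file size is $O(L)$. It remains to use \eqref{eq:rate} and Theorem~\ref{thm:sel} with $\gamma/2$ in place of $\gamma$, and to decrease $c$ to absorb constant factors.
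\end{proof}

\begin{corollary}\label{cor:total}
There is an absolute constant $c'>0$ such that, for $t=1$ and fixed $k>2b+1$, files of size $\Theta(m^{1-c'})$ can be retrieved with upload plus download at most $1/C+o(1)$ times the file size.
\end{corollary}
\begin{proof}
Take Theorem~\ref{thm:one}(ii) with $\gamma=1/2$ and $c\le1$. Form files of size $\Theta(m^{1-c/2})$ from blocks of the size used there, and use one query for all blocks. The rate is unchanged, and the upload is an $O(m^{-c/2})$ fraction of the file size.
\end{proof}

\subsection{Two Colluding Servers}
For $t=2$, the unwanted terms must form a polynomial of degree at most one in the server's evaluation point, over a field of odd characteristic. The masks, on the other hand, must be taken modulo a power of two. We reconcile these requirements by a share conversion, in the sense of~\cite{biko}, that uses the Fermat prime $2^{16}+1$.

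Let $\mathcal R=\ZZ/2^{16}\ZZ$ and $B=2^{20}$. Let $\cP_d$ be the group of functions $\{0,1\}^h\to\mathcal R$ given by multilinear polynomials of degree at most $d$. Such a function is sent as its unique list of coefficients.

\begin{lemma}\label{lem:degree}
If $P\in\cP_d$ and $\psi\colon\mathcal R\to\mathcal R$ is any function, then $\psi\circ P\in\cP_{Bd}$.
\end{lemma}
\begin{proof}
Let $E$ be the shift by $1$ on functions $\mathcal R\to\mathcal R$. Since $E^{2^{16}}=1$, the operator $(E-1)^{2^{16}}$ is twice a polynomial in $E$. Hence $(E-1)^B=0$. Newton's formula now gives $\psi(y)=\sum_{j<B}\psi_j\binom yj$ for all integers $y\ge0$, with $\psi_j\in\mathcal R$. Lift $P$ to a polynomial with nonnegative integer coefficients. Then $\binom Pj$ is integer-valued on $\{0,1\}^h$ and has degree at most $jd$.
\end{proof}

\schemerule
\noindent\textit{Scheme $\Pi_2$:} $2$-private $b$-byzantine resistant PIR
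\schemerule
Let $k\le2^{15}$ and $\FF=\FF_{65537}$. Let $g$ generate $\FF^*$, and put $\zeta=g^2$. The points $\xi_j=\zeta^j$, $j\in[k]$, are distinct. Since $g$ is not a square, the equation
\[
g^{\lambda(y)}=\zeta^y-g
\]
defines a function $\lambda\colon\mathcal R\to\mathcal R$. Let $\alpha(v)\in\{0,1\}\subset\mathcal R$ be the parity of the inner product of $u_\iota$ and $v$. By Lemma~\ref{lem:degree}, $\alpha\in\cP_B$.
\begin{itemize}
\item \textit{Query generation algorithm:} The user draws $R\in\cP_B$ and $M_1,\ldots,M_\Delta\in\cP_{B^2+B}$ uniformly and independently. For each $l\in[\Delta]$, server $j$ receives
\[
q_{j,l}=M_l+(1-\alpha)\lambda(R+l+j)-\alpha\lambda(R+l-j).
\]
\item \textit{Answer generation algorithm:} Server $j$ returns
\[
\ba_j=\sum_{i\in[m]}\sum_{s\in[\ell]}\sum_{l\in[\Delta]}g^{q_{j,l}(v_{i,s})}f^{(i)}_{s,l}\,x_{i,s}.
\]
\item \textit{File retrieval algorithm:} For each $s\in[\ell]$, put $\eta_l=\zeta^{R(v_{\iota,s})+l}/g$ and $Q(\xi)=\prod_{l=1}^\Delta(\xi-\eta_l)$. The user decodes $(Q(\xi_j)\pi_{\iota,s}(\ba_j))_{j\in[k]}$ in the Reed--Solomon code of dimension $k-2b$ with points $\xi_j$. If $Y$ is the decoded polynomial, the output is
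\[
f^{(\iota)}_{s,l}=-g^{1-M_l(v_{\iota,s})}\,\frac{Y(\eta_l)}{\eta_l\,Q'(\eta_l)} .
\]
\end{itemize}
\schemerule

\begin{theorem}\label{thm:two}
Let $2b+2<k\le2^{15}$ and $\gamma\in(0,1)$. There is $c>0$ such that, for all large $m$, Scheme $\Pi_2$ gives $2$-private $b$-byzantine resistant PIR with rate at least $C-m^{-c}$, upload at most $m^\gamma$ and file size at most $m^{1/c}$.
\end{theorem}
\begin{proof}
Consider two servers $j\ne j'$. By Lemma~\ref{lem:degree}, $q_{j,l}-M_l\in\cP_{B^2+B}$. Hence $(q_{j,l})_l$ is uniform and independent of $R$. Put $\tilde R=R-(j+j')\alpha$, which is uniform on $\cP_B$. We claim that
\[
q_{j,l}-q_{j',l}=\lambda(\tilde R+l+j)-\lambda(\tilde R+l+j').
\]
This is immediate at points where $\alpha=0$. At points where $\alpha=1$, both sides equal $\lambda(R+l-j')-\lambda(R+l-j)$. The joint distribution of the two queries therefore does not depend on $\iota$.

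For correctness, evaluate $M_l$ and $R$ at a point $v$. Then
\[
g^{q_{j,l}(v)}=
\begin{cases}
g^{M_l}(\zeta^{R+l}\xi_j-g),&\alpha(v)=0,\\[1mm]
-g^{M_l-1}\dfrac{\xi_j}{\xi_j-\zeta^{R+l}/g},&\alpha(v)=1.
\end{cases}
\]
Fix $s$. By \eqref{eq:own} and \eqref{eq:other}, the correct answers satisfy
\[
\pi_{\iota,s}(\ba_j)=y_0+y_1\xi_j-\sum_{l=1}^\Delta g^{M_l(v_{\iota,s})-1}f^{(\iota)}_{s,l}\frac{\xi_j}{\xi_j-\eta_l},
\]
where $y_0,y_1$ do not depend on $j$. This is the form used in cross subspace alignment~\cite{jia}. The $\eta_l$ are distinct nonsquares, so they are nonzero and differ from every $\xi_j$. Multiplication by $Q(\xi_j)$ gives the evaluations of a polynomial $Y$ of degree at most $\Delta+1=k-2b-1$. The user recovers $Y$ despite $b$ errors, and evaluating it at $\eta_l$ gives the retrieval formula.

The upload is at most $16k\Delta(h+1)^{B^2+B}$, and the file size is $O(L)$. Use \eqref{eq:rate} and Theorem~\ref{thm:sel}(i) with $\gamma/(2B^2+2B)$ in place of $\gamma$.
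\end{proof}

\section{Lower Bound on the Upload Cost}
We now show that short queries force a gap to the capacity. The proof combines the entropy recursion of~\cite{sunjafar,banawan} with a random walk on queries, in the spirit of the graph arguments for two-query codes~\cite{gkst}. About the download, it uses only that it is at least $\sum_jH(\ba_j\mid\bq_j)$.

\begin{theorem}\label{thm:lower}
Fix $t\ge1$, $b\ge0$ and $k>2b+t$. There are $c_1,c_2>0$ such that every $t$-private $b$-byzantine resistant PIR scheme of rate at least $C-\varepsilon$, with $\varepsilon\ge0$ and any file size, has upload at least
\[
c_1\min\{m,1/\varepsilon\}-c_2 .
\]
\end{theorem}
\begin{proof}
By the choice of $c_2$, we may assume that $m$ is large and $\varepsilon$ is small. Scale the entropies of files and answers so that each file has entropy $\Delta$. The download is then at most $k(1+\eta)$, where $\eta=2k\varepsilon$.

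Keep the $K=k-2b$ servers with the smallest values of $H(\ba_j\mid\bq_j)$. These values sum to at most $K(1+\eta)$. Write $\bq$ and $\ba$ for the queries and correct answers of these servers. For given $\iota$ and $\bq$, the answers $\ba$ determine $f^{(\iota)}$. Otherwise, two databases with different $\iota$th files would give answers differing on at most $2b$ servers, and one received word would be within distance $b$ of both.

\emph{Entropy estimates.} Let $T$ be a uniformly random set of $t$ of these servers. For $S\subseteq[m]$, write $f^S=(f^{(i)})_{i\in S}$ and
\[
\Gamma(S)=H(\ba_T\mid T,\bq_T,f^S)\le t(1+\eta).
\]
By privacy, $\Gamma(S)$ does not depend on the requested index. It is unchanged by conditioning on all of $\bq$. Under $P_\iota$ with $\iota\notin S$, correctness gives
\begin{equation}\label{eq:rec}
\begin{split}
H(\ba\mid\bq,f^S)&=\Delta+H(\ba\mid\bq,f^{S\cup\{\iota\}})\\
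&\ge\Delta+\Gamma(S\cup\{\iota\}).
\end{split}
\end{equation}
By Han's inequality, $\Gamma(S)$ is at least $t/K$ times the left side. Since $\Delta=K-t$, it follows that
\[
t-\Gamma(S)\le\frac tK\bigl(t-\Gamma(S\cup\{\iota\})\bigr).
\]
As $\Gamma([m])=0$, we get $\Gamma(S)\ge t-\tau$ for $|S|\le m/2$, where $\tau=t(t/K)^{m/2}$. Put $\sigma=K\eta+\tau$. Under $P_\iota$, \eqref{eq:rec} yields
\begin{equation}\label{eq:small}
\begin{split}
&H(\ba\mid\ba_T,T,\bq,f^{(\iota)})\\
&\qquad=H(\ba\mid\bq)-\Delta-\Gamma(\{\iota\})\le\sigma .
\end{split}
\end{equation}
For $\iota\notin S$ and $|S|+1\le m/2$, it also yields
\begin{equation}\label{eq:large}
\begin{split}
&H(\ba\mid\ba_T,T,\bq,f^S)\\
&\qquad\ge\Delta+\Gamma(S\cup\{\iota\})-\Gamma(S)\ge\Delta-\sigma .
\end{split}
\end{equation}

\emph{Steps between queries.} A \emph{state} is a pair $X=(T,\bq_T)$. Its distribution $\mu$ is the same under every $P_\iota$. Let $\ba(X)$ denote the corresponding answers. For fixed states $X,Y$, define
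\[
d_S(X,Y)=H\bigl(\ba(Y)\mid\ba(X),f^S\bigr),
\]
where only the database is random. This quantity decreases as $S$ grows, and $d_S(X,Z)\le d_S(X,Y)+d_S(Y,Z)$.

An \emph{$\iota$-step} from $X$ draws $\bq$ from $P_\iota$ conditioned on $\bq_T$, draws a fresh uniform $t$-set $T'$, and moves to $Y=(T',\bq_{T'})$. If $X$ has distribution $\mu$, then $(X,Y)$ and $(Y,X)$ are identically distributed. By \eqref{eq:small},
\begin{equation}\label{eq:step1}
\EE\,d_{\{\iota\}}(X,Y)=\EE\,d_{\{\iota\}}(Y,X)\le\sigma .
\end{equation}
By \eqref{eq:large} and subadditivity over the $K$ servers, for $S$ as in \eqref{eq:large},
\begin{equation}\label{eq:step2}
\EE\,d_S(X,Y)\ge(\Delta-\sigma)/K .
\end{equation}

\emph{The walk.} Put $n=\lfloor\min\{m/2,\Delta/(8K\sigma)\}\rfloor$. By our initial assumption, $n\ge1$, so $\sigma\le\Delta/8$. Draw $X_0$ from $\mu$ and independent uniform bits $e_1,\ldots,e_n$. Obtain $X_\iota$ from $X_{\iota-1}$ by an $\iota$-step if $e_\iota=1$, and put $X_\iota=X_{\iota-1}$ otherwise. Given the bits, every $X_\iota$ has distribution $\mu$.

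Fix $\iota\in[n]$, let $S=[n]\setminus\{\iota\}$, and put
\[
Z=d_S(X_0,X_n)-d_{[n]}(X_0,X_n).
\]
This function of $(X_0,X_n)$ is a conditional mutual information with $f^{(\iota)}$, so $0\le Z\le\Delta$. If $e_\iota=0$, every step taken has its index in $S$. Then \eqref{eq:step1} gives $\EE[Z\mid e_\iota=0]\le n\sigma$.

If $e_\iota=1$, use
\begin{align*}
d_S(X_{\iota-1},X_\iota)\le{}&d_S(X_{\iota-1},X_0)+d_S(X_0,X_n)\\
&+d_S(X_n,X_\iota).
\end{align*}
By \eqref{eq:step1}, the first and last terms on the right have total expectation at most $n\sigma$. The same bound holds for $d_{[n]}(X_0,X_n)$. With \eqref{eq:step2}, we obtain
\[
\EE[Z\mid e_\iota=1]-\EE[Z\mid e_\iota=0]\ge\frac{\Delta-\sigma}K-3n\sigma\ge\frac\Delta{2K}.
\]

The two conditional distributions of $(X_0,X_n)$ thus have total variation distance at least $1/(2K)$. By Pinsker's inequality, $I(e_\iota;X_0,X_n)\ge1/(8K^2)$ bits. The bits $e_\iota$ are independent, so $H(X_0,X_n)\ge n/(8K^2)$ bits. If $U$ is the upload, a state has at most $2^{K+U}$ values. Hence
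\[
U\ge\frac n{16K^2}-K .
\]
Finally, $\sigma=O(\varepsilon)+2^{-\Omega(m)}$, so $n=\Omega(\min\{m,1/\varepsilon\})$.
\end{proof}

\begin{table*}[t]
\centering
\caption{PIR schemes for fixed $k>2b+t$ and growing $m$. Sizes are in bits, $\gamma\in(0,1)$ is arbitrary, and $c=c(\gamma)>0$.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|l|}
\hline
Scheme & Range & Download rate & Upload & File size\\ \hline
Banawan and Ulukus~\cite{banawan} & all $t,b$ & $C_m$ & $2^{\Theta(m)}$ & $2^{\Theta(m)}$\\ \hline
Kruglik et al.~\cite{kruglik} & all $t,b$ & $C$ & $\Theta(m)$ & $O(1)$\\ \hline
Fosli et al.~\cite{fosli} & $b=0$, $dt<k$ & $1-dt/k$ & $O(m^{1/d})$ & $O(1)$\\ \hline
$\Pi_1$, Theorem~\ref{thm:one}(i) & $t=1$ & $\ge C-m^{-c}$ & $\le m^\gamma$ & $\le m^{1/c}$\\ \hline
$\Pi_1$, Theorem~\ref{thm:one}(ii) & $t=1$ & $\ge C-m^{-c}$ & $\le m^{1-c}$ & $\le m^\gamma$\\ \hline
$\Pi_2$, Theorem~\ref{thm:two} & $t=2$, $k\le2^{15}$ & $\ge C-m^{-c}$ & $\le m^\gamma$ & $\le m^{1/c}$\\ \hline
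\end{tabular}
\end{table*}

\section{Comparison}
Table~\ref{tab} lists the parameters. Theorem~\ref{thm:lower} with $\varepsilon=0$ shows that the linear upload of~\cite{kruglik} has optimal order at rate $C$. It also shows that no scheme of rate at least $C$ can match Corollary~\ref{cor:total}, because its upload alone is much larger than the file. Moreover, for the values of $t$ and $k$ covered by our schemes, the smallest gap to $C$ at upload $m^\gamma$ is polynomial in $m$. It lies between $\Omega(m^{-\gamma})$ and $m^{-c(\gamma)}$.

For $t=1$ and $b=0$, the rate at sublinear upload rises from $1-2/k$ in~\cite{fosli} to $1-1/k-o(1)$. The protocols of~\cite{psm} have much shorter queries than ours, but they do not approach the capacity. Their three-server protocol downloads three field elements to recover one, whereas $C=2/3$. Their two-server protocol, like that of~\cite{dvirgopi}, has vanishing rate, whereas $C=1/2$. We pay for the higher rate with a growing file size. For two servers, some growth is necessary by~\cite{kdw}.

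Our results are asymptotic. The constants $c$ and $c'$ produced by the proofs are very small, and we claim no gain at practical database sizes.

\section{Conclusion}
Reaching the asymptotic capacity of byzantine-resistant PIR requires upload linear in the number of files. Approaching it does not, at least for $t=1$, and for $t=2$ with $k\le2^{15}$: upload $m^\gamma$ suffices with files of polynomial size. We have not resolved the case $t\ge3$, or the case $t=2$ with more servers. We also do not know whether the upload and the file size can both be $m^{o(1)}$ at a rate tending to $C$.

\end{document}
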